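# Algorithmic Information and Minimax Rates in Censored Quantile Linear Regression with an Unknown Censoring Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the cost of not knowing the censoring mechanism in linear quantile regression at a single level, when censoring may depend arbitrarily on the covariates. The design is fixed and has $p$ columns, times are recorded on an arbitrarily fine finite grid, and complete follow-up has probability bounded away from zero. Our estimator imputes the censored times from the universal distribution of algorithmic information theory and then minimizes the convolution-smoothed loss. It uses no censoring model. Under a small-ball condition on the design and a density condition near the quantile, its truncated squared error is $O((p+B)/n)$, apart from smoothing and rounding terms. For independent censoring, $B$ is at most the number of bits saved in describing the outcome law when the censoring law is given. Neither law has to be smooth in the covariates, simple, or estimable. For median regression with an intercept, on a sufficiently wide and fine grid, this rate is minimax for every $B$ between a constant and $n$. The estimator is computable only in the limit, and we prove that no computable estimator has the same guarantee.

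**Keywords:** censored quantile regression; covariate-dependent censoring; Kolmogorov complexity; minimax rate

**MSC:** 62N02; 62C20; 68Q30

## 1. Introduction

Quantile regression [1] describes how a chosen conditional quantile of a response varies with covariates. Fernandes et al. [2] replaced the check loss by its convolution with a kernel, which is smooth and convex. He et al. [3] analyzed this estimator in growing dimension. Wang et al. [4] applied it to right-censored data through inverse probability weighting, with a parametric censoring law that does not involve the covariates. Their simulations suggest that a wrong censoring model does little harm, and they leave open the theory for a nonparametric censoring law. This raises the question of how much one must know about censoring to keep the complete-data rate $p/n$.

When censoring depends on the covariates, existing methods restrict one of the two mechanisms. Peng and Huang [5] and He et al. [6] assume linearity at the lower quantile levels as well. Wang and Wang [7] and De Backer et al. [8] use kernel estimates of a conditional distribution, which require smoothness and low dimension. Some restriction is unavoidable: Robins and Ritov [9] showed in related problems that uniform consistency is impossible when the selection mechanism is unknown and both mechanisms are arbitrary. Later work gives rates in terms of the smoothness of the nuisance functions [10,11] or the accuracy with which they can be learned [12]. Average-case optimality under a specified prior was studied by Kallus [13]. Ritov et al. [14] discussed the failure of Bayesian procedures that ignore the selection mechanism.

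The counterexample in [9] makes the two mechanisms complicated in the same way. Janzing and Schölkopf [15] postulated, for the purpose of causal discovery, that distinct mechanisms share little algorithmic information. We show that this postulate is also a sufficient basis for estimation at the parametric rate. The minimum complexity bounds of Barron and Cover [16] charge for the whole description length of a law. Our bound charges only for the part that the two laws have in common.

The contributions are as follows. All concern fixed designs, times on a finite grid, and censoring laws under which complete follow-up has probability bounded away from zero.

(1) One imputation rule, which ignores the censoring law, inherits the sub-Gaussian guarantees of estimators that know this law. This holds for any computable statistic of the complete data, at an additional cost equal to the shared information (Theorem 1).

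(2) Under design and density conditions, the resulting quantile regression estimator has truncated risk $O((p+B)/n)$, plus smoothing and rounding terms (Theorem 2). In particular, the rate $p/n$ holds on average if either mechanism is drawn, independently of the other, from any prior with a short description. The estimator does not know the prior or which mechanism it governs.

(3) For median regression with an intercept and a sufficiently wide grid, no estimator improves on $(p+B)/n$ once $B$ exceeds a constant (Theorem 3). No computable estimator is even uniformly consistent on all classes with bounded $B$ (Theorem 4).

The main step of the proof adapts the idea behind Levin's conservation inequalities [17]. The change of measure that we use is familiar from information-theoretic bounds on selection bias [18].

Section 2 defines the estimator and states the theorems, and Section 3 evaluates the bound in three settings. Sections 4 and 5 contain the discussion and conclusions. All proofs are in Appendix A.

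## 2. Methods

Fix $x_1,\dots,x_n\in\mathbb Q^p$ with $\Sigma=n^{-1}\sum_i x_ix_i^T$ nonsingular, and write $\|v\|_\Sigma^2=v^T\Sigma v$. Times are recorded on a finite set $\mathcal T\subset\mathbb Q$. Its largest element $L$ is the end of follow-up, and later times are recorded as $L$. No bound below depends on the size of $\mathcal T$.

The responses $y=(y_i)$ and censoring times $c=(c_i)$ lie in $\mathcal T^n$. Their joint law is $P$, with marginals $P_y$ and $P_c$. We observe
$$O=(z_i,\delta_i)_{i\le n},\qquad z_i=\min(y_i,c_i),\quad \delta_i=\mathbb I(y_i\le c_i).$$
The laws of $y_i$ and $c_i$ may vary freely with $i$, and hence with $x_i$.

Fix a rational $\pi_0\in(0,1)$. Let $\mathcal G$ be the set of probability mass functions $G$ on $\mathcal T^n$ that have rational values and satisfy the overlap condition
$$G(c_1,\dots,c_{i-1},\,c_i=L)\ \ge\ \pi_0\,G(c_1,\dots,c_{i-1})\quad\text{for all } i \text{ and } c_1,\dots,c_{i-1}.\tag{1}$$
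For independent censoring times, (1) says that each subject is followed to the end with probability at least $\pi_0$.

Let $X$ be a string encoding the design and $\mathcal T$, and fix an optimal universal prefix machine $U$. The Kolmogorov complexity $\mathrm K(a\mid b)$ is the length of a shortest program that prints $a$ when given $b$ and $X$. We write $\mathrm K(a)$ when only $X$ is given.

A string $a$ *describes* a mass function $F_a$ on $\mathcal T^n$ with rational values if $U$, run on $a$ with $X$ given, prints the table of $F_a$. For example, $a$ may be a program that evaluates a conditional law at the design points. Throughout, $b$ denotes a description of a law $G_b\in\mathcal G$. Define
$$J(a,b)=\mathrm K(a)-\mathrm K(a\mid b),\qquad 
B(P)=\inf_{a,b}\Big\{J(a,b)_++\mathrm{KL}(P\,\|\,F_a\otimes G_b)\Big\}.\tag{2}$$
Thus $J(a,b)$ is the number of bits saved in describing the outcome mechanism when the censoring mechanism is known. The Kullback–Leibler term extends the definition to laws with irrational probabilities and to informative censoring.

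The estimator is built from the universal distribution [19] and the set of completions of the data:
$$\mu(y')=\sum_a2^{-\mathrm K(a)}F_a(y'),\qquad 
A(O)=\{y'\in\mathcal T^n:\ y_i'=z_i\text{ if }\delta_i=1,\ \ y_i'>z_i\text{ if }\delta_i=0\}.$$
The sum runs over all descriptions, so $\mu>0$ on $\mathcal T^n$. Draw $\tilde y$ from $\mu$ conditioned on $A(O)$, and set
$$\hat\beta\in\arg\min_{\theta\in\mathbb R^p}\frac1n\sum_{i=1}^n\ell_h(\tilde y_i-x_i^T\theta),\qquad \ell_h=\rho_\tau*k_h .\tag{3}$$
Here $\rho_\tau(u)=u\{\tau-\mathbb I(u<0)\}$ and $k_h(u)=h^{-1}k(u/h)$.

**Remark 1.** *The vector $\tilde y$ is an ordinary posterior draw under a prior on outcome laws alone. Neither the censoring law nor $\pi_0$ enters the procedure. The imputation probabilities are limits of computable sequences.*

The assumptions are as follows, where $M\ge1$ and $\Delta\ge 0$.

**A1.** The kernel $k$ is a symmetric probability density on $[-1,1]$, and $0<h\le1/2$.

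**A2.** The $y_i$ are independent. For each $i$ there is a function $F_i^*$ on $I_i=[x_i^T\beta-1,\,x_i^T\beta+1]$ with $F_i^*(x_i^T\beta)=\tau$, whose derivative is $M$-Lipschitz and at least $1/M$, such that
$$|P(y_i\le q)-F_i^*(q)|\le\Delta\qquad(q\in I_i).$$

**A3.** For every $v\in\mathbb R^p$, at least $n/M$ indices satisfy $|x_i^Tv|\ge\|v\|_\Sigma/M$.

**Theorem 1** (Transfer from known to unknown censoring)**.** *For each $X$, let $y\mapsto\Psi_y$ take values in a normed space, and let $\lambda,\kappa>0$. Suppose that one fixed algorithm computes $\lambda$, $\kappa$ and $\|\Psi_y-\Psi_{y'}\|$ to any precision from $(X,y,y')$. Suppose also that every $G\in\mathcal G$ admits an estimator $\hat\Psi_G(O)$, not necessarily computable, with*
$$\mathbb E_{c\sim G}\exp\big(8\lambda\|\hat\Psi_G-\Psi_y\|^2\big)\le\kappa\quad\text{for every fixed }y\in\mathcal T^n .\tag{4}$$
*Then, for all descriptions $a,b$,*
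$$\mathbb E_{F_a\otimes G_b}\exp\big(\lambda\|\Psi_{\tilde y}-\Psi_y\|^2\big)\le C\kappa\,2^{J(a,b)},$$
*where $C$ depends only on $U$, $\pi_0$ and the algorithm.*

**Theorem 2** (Upper bound on the estimation error)**.** *Under A1–A3,*
$$\mathbb E_P\min\big(\|\hat\beta-\beta\|_\Sigma^2,1\big)\le C\Big\{\frac{p+B(P)}n+h^4+\Delta^2\Big\},\tag{5}$$
*where $C$ depends only on $U$, $M$ and $\pi_0$. If moreover $P=F_a\otimes G_b$, then for every $t\ge0$, with probability at least $1-e^{-t}$,*
$$\min\big(\|\hat\beta-\beta\|_\Sigma^2,1\big)\le C\Big\{\frac{p+J(a,b)_++t}n+h^4+\Delta^2\Big\}.$$

For the lower bounds, take $\tau=\pi_0=1/2$ and $M\ge10$. Call $X$ *standard* if the first covariate equals one and $\mathcal T=\Delta\mathbb Z\cap[-L,L]$, where $1/\Delta$ and $L\ge\sqrt n+8$ are integers. Let $\mathcal P(B)$ be the set of pairs $(P,\beta)$ such that:

- the $2n$ variables $y_i,c_i$ are independent;
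- $P(c_i=L)\ge1/2$ for every $i$;
- A2 holds and $B(P)\le B$.

When the $x_i$ are distinct, these are ordinary regression models with conditionally independent censoring.

**Theorem 3** (Minimax lower bound)**.** *There are constants $C_0,c_1>0$, depending only on $U$, such that for every standard $X$ and every $B\in[C_0,n]$,*
$$\inf_{\check\beta}\ \sup_{(P,\beta)\in\mathcal P(B)}\mathbb E_P\min\big(\|\check\beta-\beta\|_\Sigma^2,1\big)\ge c_1\,\frac{p+B}n .$$
*The infimum is over all estimators, computable or not.*

Hence, under A1 and A3 and with $h^4+\Delta^2\le p/n$, the single estimator (3) is minimax up to a constant on all these classes.

**Theorem 4** (Limit on computable estimators)**.** *Let $\check\beta$ be a rational vector computed from $(X,O)$ by an algorithm that always halts. The algorithm may toss fair coins, up to a number computable from $X$. There is a constant $C$, depending only on $U$ and the algorithm, with the following property. For every standard $X$, some $(P,\beta)\in\mathcal P(C)$ has*
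$$P\big(\|\check\beta-\beta\|_\Sigma\ge2/21\big)\ge1/2 .$$

A weaker guarantee is available for a weighted estimator built from a chosen working law $G\in\mathcal G$. Put
$$E_i(O)=\{c:\ \text{for all }j\le i,\ c_j\ge z_j\text{ if }\delta_j=1,\ \ c_j=z_j\text{ if }\delta_j=0\},$$
$$w_i=\frac{\delta_i}{G\{c_i\ge z_i\mid E_{i-1}(O)\}},\tag{6}$$
with $w_i=0$ if the conditioning event is null. Let $\hat\beta_G$ minimize the convex loss $n^{-1}\sum_iw_i\ell_h(z_i-x_i^T\theta)$. For a product law $G$, this is the estimator of [4] with a fixed working model. For a Bayesian mixture, the weights are predictive probabilities in the sense of Dawid [20].

**Theorem 5** (Weighting with a working law)**.** *Under A1–A3, for every $G\in\mathcal G$, the estimator $\hat\beta_G$ satisfies (5) with $B(P)$ replaced by $\mathrm{KL}(P\,\|\,P_y\otimes G)$.*

**Remark 2.** *Condition A2 holds when a response with the usual local density bounds is rounded to a grid of mesh of order $\Delta$. It requires linearity at level $\tau$ only, and the conditional quantiles must lie inside the follow-up period. Condition A3 is a standard small-ball condition. No assumption relates the laws of subjects with nearby covariates.*

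## 3. Examples

The estimator (3) cannot be run, so we evaluate its risk bound analytically. Below, $\Pi$ is a distribution on descriptions with finite support and rational probabilities, and $\mathrm K(\Pi)$ is the complexity of its table. The constants depend only on $U$ and $\pi_0$.

**Corollary 1.** *The following bounds hold.*

**Case 1** (One mechanism is simple)**.** *If $y$ and $c$ are independent, then*
$$B(P)\le C+\inf_b\{\mathrm K(b)+\mathrm{KL}(P_c\|G_b)\}.$$
*If in addition $P_c$ satisfies (1), then $B(P)\le C+\inf_a\{\mathrm K(a)+\mathrm{KL}(P_y\|F_a)\}$.*

**Case 2** (One mechanism is random)**.** *If one of $a,b$ is arbitrary and fixed, and the other is drawn from $\Pi$, then $\mathbb E\,J(a,b)_+\le \mathrm K(\Pi)+C$.*

**Case 3** (Both mechanisms are random)**.** *If $(a,b)\sim\Pi$, then $\mathbb E\,J(a,b)_+\le I_\Pi(a;b)+\mathrm K(\Pi)+C$, where $I_\Pi$ is the Shannon mutual information in bits.*

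Case 1 is a form of double robustness. If the censoring law has a short description, then (3) attains $p/n$ uniformly over all outcome laws satisfying A2, although it never uses that law. This is compatible with [9], whose counterexample needs a complicated selection mechanism.

In Case 2, $\mathrm K(\Pi)$ is bounded by the length of a program that simulates the prior, plus a constant. It does not grow with the number of random bits that the program uses. For instance, the censoring hazard may be generated from a discretized Gaussian process of any roughness, or from a random network with far more than $n$ weights, truncated so that (1) holds. Such a hazard need not be consistently estimable. Still, under A1–A3, the average risk is $O(p/n+h^4+\Delta^2)$ for every outcome law, with $p$ allowed to be proportional to $n$. The same estimator has this property when the outcome law is random and the censoring law is arbitrary.

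Case 3 shows that the two mechanisms can share $O(p)$ bits without changing the rate.

## 4. Discussion

Theorem 5 gives a quantitative form of the robustness reported in [4]. A fixed wrong working law is harmless to the rate when its divergence from the truth, over the whole sample, is $O(p)$. A bound of this kind requires the working law to predict the censoring times well. Theorem 2 does not, since both mechanisms may be unpredictable as long as they have little in common.

The proof of Theorem 1 uses censoring only through the factorization (A1) below. That factorization is the condition of coarsening at random [21], so the argument is not specific to quantiles or to right censoring.

The results have several limitations. Theorem 2 is a statement about what the data permit, and Theorem 4 shows that no algorithm can realize it in full. The constants depend on the reference machine, and we obtain neither a normal limit nor an efficient variance. The index $B(P)$ is sharp for the classes that it defines. We do not claim that it gives the minimax rate on every smaller class, such as a Hölder ball. Finally, $B(P)$ cannot be computed from the data, so the bounds give confidence sets only under an assumed value of $B$.

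## 5. Conclusions

For fixed designs and finitely recorded times, under overlap and conditions A1–A3, the findings can be summarized as follows.

1. Up to smoothing and rounding terms, an unknown censoring mechanism adds at most a constant multiple of $B/n$ to the truncated squared error. Here $B$ measures the information that it shares with the outcome mechanism.
2. For median regression on standard designs and grids, with $C_0\le B\le n$ and $h^4+\Delta^2\le p/n$, the rate $(p+B)/n$ is minimax. One estimator attains it for all such $B$.
3. This adaptation is impossible for computable estimators. Convex weighted estimators retain a bound in terms of the divergence from their working law.

## Appendix A

We use three standard facts about prefix complexity [19] (Chapters 3 and 4).

- **(K1)** $\sum_a2^{-\mathrm K(a\mid b)}\le1$, and $2^{-\mathrm K(a\mid b)}$ is lower semicomputable. That is, it is the increasing limit of a computable sequence.
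- **(K2)** (Coding theorem.) Suppose that $\nu(a\mid b)\ge0$ is lower semicomputable from $(a,b,X)$ and that $\sum_a\nu(a\mid b)\le1$ for all $(b,X)$. Then $\nu(a\mid b)\le C_\nu2^{-\mathrm K(a\mid b)}$, where $C_\nu$ does not depend on $(a,b,X)$.
- **(K3)** $\mathrm K(a\mid b)\le\mathrm K(a)+C$ and $\mathrm K(a)\le\mathrm K(b)+\mathrm K(a\mid b)+C$.

If $y$ is fixed and $c\sim G$, the definitions give
$$\mathbb P(O\mid y)=\Lambda_G(O)\,\mathbb I\{y\in A(O)\},\qquad\Lambda_G(O):=G(E_n(O)).\tag{A1}$$

**Proof of Theorem 1.** The idea is that outcome laws for which the imputation performs badly have small total prior weight for each $G$. They can therefore be described more briefly once $G$ is known. The difficulty is that a posterior probability is a ratio, so it need not be lower semicomputable. We replace it by its supremum over finite stages and show that this costs only a constant factor.

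*Step 1: finite stages.* Put $m(a)=2^{-\mathrm K(a)}$ if $a$ is a description, and $m(a)=0$ otherwise. By running all programs in parallel we obtain computable, finitely supported rational functions $m_s\uparrow m$, with $m_0=0$. We let $m_s(a)>0$ only after the table of $F_a$ has been printed.

Write $\varphi(y,y')=\exp(\lambda\|\Psi_y-\Psi_{y'}\|^2)$. For a given $O$ and $y\in A(O)$, define
$$u_s(a,y)=m_s(a)F_a(y),\qquad M_s=\sum_{a}\sum_{y\in A(O)}u_s(a,y),$$
$$R_s(y)=\frac1{M_s}\sum_{a'}\sum_{y'\in A(O)}u_s(a',y')\varphi(y,y').$$
Terms with $M_s=0$ are taken to be zero, and the subscript $\infty$ denotes the limit in $s$. For $b$ describing $G\in\mathcal G$, let
$$\Xi(a\mid b)=\sum_O\Lambda_G(O)\sum_{y\in A(O)}\ \sup_s\,u_s(a,y)R_s(y).$$
For all other $b$, put $\Xi=0$.

Membership of a printed table in $\mathcal G$ is decidable, and the sums over $O$ and $y$ are finite. Hence $\Xi$ is lower semicomputable. The supremum is at least the limit, and $R_\infty(y)$ is the mean of $\varphi(y,\tilde y)$ over the imputation. By (A1),
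$$\Xi(a\mid b)\ge m(a)\,\mathbb E_{F_a\otimes G_b}\varphi(y,\tilde y).\tag{A2}$$

*Step 2: total mass.* Fix $O$ with $\Lambda_G(O)>0$. In this step, sums over $(a,y)$ are restricted to $y\in A(O)$. Put
$$e(y)=\exp\big(2\lambda\|\hat\Psi_G(O)-\Psi_y\|^2\big)\ge1,\qquad N(O)=\sum_{a,y}u_\infty(a,y)\,e(y)^4\ \ge M_\infty .$$
The triangle inequality gives $\varphi(y,y')\le e(y)e(y')$. By Jensen's inequality and $u_s\le u_\infty$,
$$R_s(y)\le e(y)\,(N/M_s)^{1/4}.$$

Since $M_s$ is nondecreasing, $u_sM_s^{-1/2}\le\sum_{r\le s}(u_r-u_{r-1})M_r^{-1/2}$. Summing over $(a,y)$ gives
$$\sum_{a,y}\sup_s\frac{u_s(a,y)}{M_s^{1/2}}\le\sum_{r\ge1}\frac{M_r-M_{r-1}}{M_r^{1/2}}\le2M_\infty^{1/2}.$$
Now use $u_sM_s^{-1/4}\le u_\infty^{1/2}(u_sM_s^{-1/2})^{1/2}$ and the Cauchy–Schwarz inequality:
$$\sum_{a,y}\sup_su_sR_s\le N^{1/4}\Big(\sum_{a,y}u_\infty e^2\Big)^{1/2}\big(2M_\infty^{1/2}\big)^{1/2}\le\sqrt2\,N .$$
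By (A1), (4) and (K1),
$$\sum_O\Lambda_G(O)N(O)=\sum_am(a)\sum_yF_a(y)\,\mathbb E_{c\sim G}\,e^{8\lambda\|\hat\Psi_G-\Psi_y\|^2}\le\kappa .$$
Therefore $\sum_a\Xi(a\mid b)\le\sqrt2\,\kappa$. The estimator $\hat\Psi_G$ was used only to prove this inequality. It does not appear in the definition of $\Xi$.

*Step 3: coding.* Apply (K2) to $\Xi/(2\kappa)$ and combine the result with (A2):
$$2^{-\mathrm K(a)}\,\mathbb E_{F_a\otimes G_b}\varphi(y,\tilde y)\le C\kappa\,2^{-\mathrm K(a\mid b)} .$$
This is the assertion. □

For the remaining upper bounds, take
$$\Psi_y(\theta,u)=\frac1n\sum_{i=1}^nx_i\{\mathbb I(y_i\le x_i^T\theta+u)-\tau\},\qquad
\|\Psi\|_*=\sup_{\theta\in\mathbb R^p,\,u\in\mathbb R}\ \sup_{\|v\|_\Sigma\le1}v^T\Psi(\theta,u).$$
Two lemmas are needed.

**Lemma A1.** *Fix $y$, and let $\xi_1,\dots,\xi_n$ be martingale differences with $|\xi_i|\le1$. Put*
$$Z(\theta,u)=n^{-1}\sum_i\xi_ix_i\{\mathbb I(y_i\le x_i^T\theta+u)-\tau\}.$$
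*There is an absolute rational constant $c_0>0$ such that $\mathbb E\exp(c_0n\|Z\|_*^2)\le4^p$.*

**Proof of Lemma A1.** Fix $v$ with $\|v\|_\Sigma=1$. Let $\nu$ be the probability measure on $\{1,\dots,n\}$ with masses $(x_i^Tv)^2/n$. The sets $H=\{i:y_i\le x_i^T\theta+u\}$ include the empty set and form a class of VC dimension at most $p+1$. Their covering numbers in $L^2(\nu)$ are thus at most $(2/\epsilon)^{C(p+1)}$ [22] (Theorem 8.3.18).

By the Azuma–Hoeffding inequality, the process $\sqrt n\,v^TZ$, indexed by $H$, has sub-Gaussian increments for the $L^2(\nu)$ metric. Its value at the empty set is sub-Gaussian with variance proxy one. Dudley's tail bound [22] (Theorem 8.1.6) gives
$$\sup_H|v^TZ|\le C\sqrt{(p+t)/n}$$
with probability at least $1-e^{-t}$.

A union bound over a $1/2$-net of the unit sphere, with at most $5^p$ points, yields $\mathbb P\{n\|Z\|_*^2>C'(p+t)\}\le e^{-t}$ for all $t\ge0$. Integration gives $\mathbb E\exp\{n\|Z\|_*^2/(2C')\}\le2e^{p/2}\le4^p$. □

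**Lemma A2.** *Assume A1–A3. Let $Q$ be convex and differentiable, with $\nabla Q(\theta)=\int\Psi(\theta,hs)k(s)\,ds$ for some function $\Psi$. Put $D=\|\Psi-\mathbb E\Psi_y\|_*$ and $\eta=\Delta+Mh^2/2$. Every minimizer $\hat\theta$ of $Q$ satisfies*
$$\min(\|\hat\theta-\beta\|_\Sigma,1/2)\le M^4(D+\eta).$$

**Proof of Lemma A2.** The function $F_{i,h}(q)=\int P(y_i\le q+hs)k(s)\,ds$ is nondecreasing. By A1 and A2, it is within $\eta$ of $F_i^*(q)$ when $|q-x_i^T\beta|\le1/2$. Hence, for every real $u$,
$$u\{F_{i,h}(x_i^T\beta+u)-\tau\}\ge|u|\{\min(|u|,1/2)/M-\eta\}.$$

Let $r=\min(\|\hat\theta-\beta\|_\Sigma,1/2)$, and suppose $r>0$. Let $v$ be the positive multiple of $\hat\theta-\beta$ with $\|v\|_\Sigma=r$. Convexity gives $v^T\nabla Q(\beta+v)\le0$. On the other hand, A3 and $n^{-1}\sum_i|x_i^Tv|\le r$ give
$$v^T\nabla Q(\beta+v)\ge\frac1{nM}\sum_i|x_i^Tv|\min(|x_i^Tv|,1/2)-(\eta+D)r\ge\frac{r^2}{M^4}-(\eta+D)r .$$
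The two inequalities prove the lemma. □

**Proof of Theorems 2 and 5.** Fix $y$ and let $c\sim G\in\mathcal G$. Conditioning on the first $i-1$ observations is the same as conditioning $c$ on $E_{i-1}(O)$. By (1) and (6), $0\le w_i\le1/\pi_0$, and $w_i$ has conditional mean one.

Define $\hat\Psi_G$ by inserting $w_i$ into the $i$th summand of $\Psi_y$. This is a function of $O$, because $w_i=0$ unless $y_i=z_i$. Lemma A1 with $\xi_i=\pi_0(w_i-1)$ shows that (4) holds with
$$\lambda=c_0\pi_0^2n/8,\qquad\kappa=4^p .$$

The quantity $\|\Psi_y-\Psi_{y'}\|_*^2$ does not involve $\tau$. It is the maximum of finitely many rational numbers, indexed by the feasible patterns of the $2n$ indicators. These patterns can be listed by linear programming. Theorem 1 therefore applies and gives
$$\mathbb E_{F_a\otimes G_b}\exp\big(\lambda\|\Psi_{\tilde y}-\Psi_y\|_*^2\big)\le C\,4^p\,2^{J(a,b)}.\tag{A3}$$

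We use the entropy inequality $\mathbb E_PW\le\mathrm{KL}(P\|R)+\log\mathbb E_Re^W$. Take $R=F_a\otimes G_b$, and append the same imputation kernel to $P$ and $R$, which leaves the divergence unchanged. Taking the infimum over $a,b$ gives
$$\mathbb E_P\|\Psi_{\tilde y}-\Psi_y\|_*^2\le C\{p+B(P)\}/n .\tag{A4}$$

The $y_i$ are independent under A2. Symmetrization, followed by Lemma A1 with independent random signs, gives
$$\mathbb E\exp\big(c_0n\|\Psi_y-\mathbb E\Psi_y\|_*^2/4\big)\le4^p .\tag{A5}$$

The gradient of the loss in (3) is $\int\Psi_{\tilde y}(\theta,hs)k(s)\,ds$. Apply Lemma A2 with
$$D\le\|\Psi_{\tilde y}-\Psi_y\|_*+\|\Psi_y-\mathbb E\Psi_y\|_* .$$
Then (A4) and (A5) prove (5). Markov's inequality applied to (A3) and (A5) proves the tail bound.

For Theorem 5, the gradient is $\int\hat\Psi_G(\theta,hs)k(s)\,ds$. Use (4) in place of (A3), and take $R=P_y\otimes G$ in the entropy inequality. The rest of the argument is unchanged. □

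**Proof of Corollary 1.** By (K3), $-C\le J(a,b)\le\min\{\mathrm K(a),\mathrm K(b)\}+C$.

*Case 1.* The divergence in (2) equals $\mathrm{KL}(P_y\|F_a)+\mathrm{KL}(P_c\|G_b)$. The first term can always be made at most one by rational approximation. The same is true of the second when $P_c$ satisfies (1). Indeed, (1) defines a rational polytope in which rational laws of full support are dense.

*Case 2.* By (K2) and (K3), any family $\nu(\cdot\mid\Pi)$ as in (K2) satisfies
$$\nu(a\mid\Pi)\le C\,2^{\mathrm K(\Pi)-\mathrm K(a)}.\tag{A6}$$
If $b\sim\Pi$, apply (A6) to $\nu(a\mid\Pi)=\sum_b\Pi(b)2^{-\mathrm K(a\mid b)}$. This gives $\mathbb E\,2^J\le C2^{\mathrm K(\Pi)}$. If $a\sim\Pi$, apply (A6) to $\Pi$ itself and use (K1), which gives the same bound. Jensen's inequality and $J\ge-C$ complete this case.

*Case 3.* Applying (A6) to the first marginal of $\Pi$ gives $\mathbb E\,\mathrm K(a)\le H(a)+\mathrm K(\Pi)+C$, where $H$ is Shannon entropy in bits. By (K1) and Jensen's inequality, $\mathbb E\,\mathrm K(a\mid b)\ge H(a\mid b)$. Subtract these bounds and use $J\ge-C$. □

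**Proof of Theorem 3.** It suffices to prove lower bounds of order $p/n$ and $B/n$ separately. All responses below are rounded up to the grid and clipped to $[-L,L]$. Their densities on the intervals $I_i$ lie between $1/10$ and $1$ and are $1$-Lipschitz, so A2 holds.

*Step 1: the term $p/n$.* Let $c_i=L$ for all $i$. Let $y_i$ be $x_i^T\beta_\omega$ plus standard logistic noise, where
$$\beta_\omega=n^{-1/2}\Sigma^{-1/2}\omega,\qquad\omega\in\{0,1\}^p .$$
Since $|x_i^T\beta_\omega|\le\sqrt p\le\sqrt n$, clipping does not affect the intervals $I_i$. Case 1 of Corollary 1 gives $B(P)\le C$.

A shift $u$ of the logistic law has divergence at most $u^2/4$. So laws at neighboring vertices have divergence at most $1/4$. Projecting an estimator onto the convex hull of the $\beta_\omega$ makes its squared error at most $p/n\le1$ and does not increase that error. Assouad's lemma [23] (Theorem 2.12) now gives a lower bound of order $p/n$.

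*Step 2: two models with the same observations.* The following is a version of the construction of Robins and Ritov [9] with weakly correlated types. For $\alpha,\sigma\in\{-1,1\}^n$, define $P_{\alpha,\sigma}$ as follows.

- With probability $3/4$, $y_i$ is uniform on $(2,8]$. Otherwise, $y_i=1$ if $\alpha_i=1$, and $y_i=2$ if $\alpha_i=-1$.
- If $\sigma_i=-1$, then $c_i=L$. If $\sigma_i=1$, then $c_i$ equals $1$ or $L$ with equal probabilities.

All $2n$ variables are independent. Before rounding, every response has median $4$, so $\beta=(4,0,\dots,0)^T$.

Fix a rational $r\in(0,1]$. Draw the pairs $(\alpha_i,\sigma_i)$ independently, with uniform marginals and $\mathbb E\,\alpha_i\sigma_i=r$. After averaging over the types, the observations are independent, with the following law.

| Observation | Event at $1$ | Censored at $1$ | Event at $2$ | Event uniform on $(2,8]$ |
|---|---|---|---|---|
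| Probability | $4/32$ | $(7-r)/32$ | $(3+r)/32$ | $18/32$ |

The same law arises from a model $P_r'$ in which all subjects are alike. Put $\pi'=(21+r)/28$. In this model, $c_i=L$ with probability $\pi'$, and $c_i=1$ otherwise. The response has mass $1/8$ at $1$ and mass $(3+r)/(32\pi')$ at $2$. It has density $3/(32\pi')$ on $(2,8]$.

The median in this model is $4-4r/21$. Its coefficient vector $\beta'$ therefore satisfies
$$\|\beta-\beta'\|_\Sigma=4r/21 .\tag{A7}$$

*Step 3: the shared information.* Take $r=2^{j-j_n}$, where $j_n=\lceil\log_2\sqrt n\rceil$ and $0\le j\le j_n$. Then $4^{j-1}<nr^2\le4^j$. The model $P_r'$ is computable from $(j,X)$, so $B(P_r')\le C+2\log_2(j+2)$.

A description of a given table can be found by search. Let $a(\alpha)$ and $b(\sigma)$ be the descriptions found in this way for the two marginals of $P_{\alpha,\sigma}$. Then $\mathrm K(a(\alpha))\le n+C$. The map $\alpha\mapsto a(\alpha)$ is injective. By (K1) and Markov's inequality, with probability at least $7/8$,
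$$\mathrm K(a(\alpha)\mid b(\sigma))\ge-\log_2\mathbb P(\alpha\mid\sigma)-3=n-\sum_i\log_2(1+r\alpha_i\sigma_i)-3 .$$
By Chebyshev's inequality, $\sum_i\alpha_i\sigma_i\le nr+3\sqrt n$ with probability at least $8/9$. Since $\log_2(1+u)\le u/\ln2$, with probability more than $3/4$ we have
$$B(P_{\alpha,\sigma})\le C+\frac{nr^2+3r\sqrt n}{\ln2}\le C_14^j .$$
Enlarge $C_1$ so that $B(P_r')\le C_14^j$ as well. Take $C_0\ge C_1$ large enough for Step 1, and choose the largest $j\le j_n$ with $C_14^j\le B$. Then $r^2$ is at least a constant multiple of $B/n$.

*Step 4: testing.* By (A7), every estimator is at distance at least $2r/21$ from $\beta$ or from $\beta'$. Under the common law of the observations, one of these two events has probability at least $1/2$.

If it is the event for $\beta'$, then $P_r'$ gives the bound. Otherwise, discard the types for which $B(P_{\alpha,\sigma})>B$, which have probability less than $1/4$. Some remaining $P_{\alpha,\sigma}$ then has error probability at least $1/4$. In both cases the truncated risk is at least $(2r/21)^2/4$, which is of order $B/n$. □

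**Proof of Theorem 4.** Use Step 2 above with $r=1$, so that $\alpha=\sigma$. By (A7), one of the $2^n+1$ models $P_1'$ and $P_{\alpha,\alpha}$ has
$$P\big(\|\check\beta-\beta_P\|_\Sigma\ge2/21\big)\ge1/2,$$
where $\beta_P$ denotes its coefficient vector.

For each of these models, this probability is a rational number that can be computed by running the algorithm on all data sets and coin tosses. The first model that satisfies the inequality is therefore computable from $X$, and so is a description $a$ of its outcome law. Hence $B(P)\le\mathrm K(a)\le C$, where $C$ depends only on $U$ and the algorithm. □
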